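# Minimax Rates for Interactive Contextual Bandits with Forward-KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for forward-KL-regularized contextual bandits are known when the reference policy logs the data. In the tabular case they depend quadratically on the single-policy concentrability $C$. We determine how far these rates can be improved when the learner collects its own data.

For classes of $N$ reward functions, we find the minimax suboptimality and the minimax regret up to universal constants, jointly in $C$, the inverse regularization strength $\eta$, the number of actions $A$ and the sample size $n$. In the fast-rate regime with $\eta\ge1$ and $A\ge C$, the sample complexity is $\Theta\big((\log C+(\eta-1)C)\,\epsilon^{-1}\log N\big)$ and the regret is $\Theta(\eta C\log N)$. Hence no exploration strategy removes the cost of coverage. Without a coverage assumption, the regret is bounded for $\eta<1$, of order $n^{1/3}$ at $\eta=1$, and of order $\sqrt n$ for $\eta>1$. In the tabular setting, we show that plain optimism attains the minimax regret up to logarithms once $n\ge\max\{1,\eta^2\}SA$, where $S$ is the number of contexts.

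## 1 Introduction

The objective $\mathbb E_\pi[r]-\eta^{-1}\mathsf{KL}(\pi^{\mathsf{ref}}\|\pi)$ arises in language model fine-tuning, both by design and through common gradient estimators. Zhao et al. (2026) proved the first $\epsilon^{-1}$ sample complexity bounds for it. They assume that the data come from $\pi^{\mathsf{ref}}$ and that the optimal policy satisfies $\pi^*\le C\pi^{\mathsf{ref}}$. Their tabular bound scales as $C^2$, and Erol and Guo (2026) showed that this is necessary for such data.

Coverage coefficients usually measure a defect of the dataset, so one might expect interaction to remove them. This happens for multi-armed bandits with *reverse* KL, where optimism has polylogarithmic regret for every reference policy (Ji et al., 2026). For forward KL, Zhao et al. (2026, Appendix E.5) explain why their analysis fails under optimism. They leave the online problem open, even with a single context.

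> *How much of the cost of coverage remains when the learner chooses its own data?*

We answer this both for the suboptimality of a final policy and for cumulative regret. Put

$$\gamma=(1-1/\eta)_+,\qquad C_\eta=\min\{C,\ 1/(1-\eta)_+\},$$

with $1/0=\infty$. Table 1 gives the fast rates.

**Table 1.** Rates for $4\le C\le A$ and small $\epsilon$ (or large $n$). Here $D^2_{\pi^*}$ is a second, class-dependent coverage coefficient.

| Data | Setting | Result | Source |
|---|---|---|---|
| Logged | Finite class | $\tilde O(\eta CD_{\pi^*}^2\log N/\epsilon)$ samples | Zhao et al. (2026) |
| Logged | Tabular, $\eta\ge4$ | $\Theta(\eta C^2SA/\epsilon)$ samples | Erol and Guo (2026) |
| Adaptive | Tabular, $\eta\ge2$ | $\tilde\Theta(\eta CSA/\epsilon)$ samples | This work |
| Adaptive | Finite class, all $\eta$ | $\Theta\big((\log C_\eta+(\eta-1)_+C)\log N/\epsilon\big)$ samples | This work |
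| On-policy | Finite class, all $\eta$ | $\Theta(\eta C_\eta\log N)$ regret | This work |

Under weak regularization, choosing the data thus removes exactly one of the two factors of $C$. At $\eta=1$ the two criteria separate: the final policy pays $\log C$, while the regret pays $C$.

Our finite-class bounds match for every $n\ge\log N$, provided $N$ exceeds a fixed polynomial in $\min\{A,C\}$. They include the case $C=\infty$, shown in Table 2.

**Table 2.** Minimax rates without coverage, for large $n$, with $L=\log N$.

| | $\eta<1$ | $\eta=1$ | $\eta>1$ |
|---|---|---|---|
| Regret | $\frac{\eta L}{1-\eta}$ | $L^{2/3}n^{1/3}$ | $\sqrt{\gamma ALn}$ |
| Final suboptimality | $\frac Ln\log\min\{A,\frac1{1-\eta}\}$ | $\frac Ln\log A$ | $\gamma\sqrt{AL/n}$ |

**Notation.** The symbols $\lesssim,\gtrsim,\Theta$ hide universal constants only, and a tilde also hides logarithms. We write $[k]=\{1,\dots,k\}$, $\beta=1/\eta$ and $\psi(u)=u-1-\log u$. Products and quotients of vectors are coordinatewise. A sum without an index runs over actions. Facts (F1)–(F3) and (I1)–(I3) are listed in Appendix D.

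### 1.1 Key Related Works

**Regularized decision making.** The closest works are Zhao et al. (2026) and Erol and Guo (2026). We use their exact formulas for suboptimality, and our first hard family adapts their paired actions. Zhao et al. (2026, Appendix E.2) already observed that $\eta=1$ is the threshold for identifiability when $\pi^{\mathsf{ref}}$ lacks full support.

Fast online rates for reverse KL appear in Zhao et al. (2025), Ji et al. (2026) and Wang et al. (2026). Lee et al. (2026) and Wu et al. (2026) give online upper bounds for preference learning with strongly convex regularizers and with $f$-divergences, respectively. We know of no earlier coverage-dependent lower bound for interactive forward-KL learning.

**Contextual bandits.** The forward-KL greedy policy is a form of inverse gap weighting (Abe and Long, 1999), whose log-barrier description appears in Foster et al. (2020). Combining it with online regression is due to Foster and Rakhlin (2020). Zhu and Mineiro (2022) extended this to general base measures, and our $\sqrt{CLn}$ upper bound for large $\eta$ is an analogue of theirs. Separating the sampling policy from the output policy is standard (e.g., Foster et al., 2023).

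On the lower-bound side, Agarwal et al. (2012) use independent copies of a bandit, which loses a logarithm of $A$. We instead use random expert advice, as do Ito (2024) and Chase et al. (2025). Changing measure at a stopping time is also a known device (e.g., Kaufmann et al., 2016).

## 2 Preliminaries

An instance consists of finite sets $\mathcal S$ and $\mathcal A$ of sizes $S$ and $A$, a context distribution $\rho$, a mean reward $r:\mathcal S\times\mathcal A\to[0,1]$, and a known reference policy $\pi^{\mathsf{ref}}$ with full support. Define

$$J(\pi)=\mathbb E_{s\sim\rho}\Big[\langle r(s,\cdot),\pi(\cdot|s)\rangle-\beta\,\mathsf{KL}\big(\pi^{\mathsf{ref}}(\cdot|s)\,\|\,\pi(\cdot|s)\big)\Big].$$

Let $\pi^*$ be its maximizer and $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

In round $t\in[n]$, the learner chooses a policy $\mu_t$ using the past and private randomness. It then observes $s_t\sim\rho$, $a_t\sim\mu_t(\cdot|s_t)$ and $R_t=r(s_t,a_t)+\varepsilon_t$. The noise is conditionally centered and $1$-subgaussian. At the end, the learner outputs a policy $\pi^{\mathrm{out}}$. The two criteria are

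$$\mathrm{Risk}=\mathbb E\,\mathrm{SubOpt}(\pi^{\mathrm{out}}),\qquad \mathrm{Regret}=\mathbb E\sum_{t=1}^n\mathrm{SubOpt}(\mu_t).$$

Since $\mathrm{SubOpt}$ is convex, outputting the average of the $\mu_t$ gives $\mathrm{Risk}\le\mathrm{Regret}/n$.

**Weights and gaps.** Fix a context. For positive weights $q$ on $\mathcal A$, let

$$F_q(\pi;r)=\langle r,\pi\rangle+\sum q\log\pi,\qquad |q|=\sum q,\qquad\gamma_q=(1-|q|)_+ .$$

For $q^{\mathsf{ref}}=\beta\pi^{\mathsf{ref}}$, this is the objective up to an additive constant. Let $\lambda>\max r$ be the unique solution of $\sum q/(\lambda-r)=1$. Define the *gaps* $d=\lambda-r$, the *margin* $\theta(q,r)=\min d$, the policy $\pi_{q,r}=q/d$, and the loss

$$\ell_q(\pi;r)=F_q(\pi_{q,r};r)-F_q(\pi;r).$$

The next lemma is proved in Appendix C.

**Lemma 2.1.** Let $r\in[0,1]^{\mathcal A}$.

1. For every $\lambda'>\max r$, we have $\ell_q(\pi;r)\le\sum q\,\psi\big(\pi(\lambda'-r)/q\big)$, with equality at $\lambda'=\lambda$. In particular, $\pi_{q,r}$ maximizes $F_q(\cdot\,;r)$.
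2. We have $\lambda\ge|q|$ and $\theta(q,r)\ge|q|-1$. The root $\lambda$ is nondecreasing in $q$ and in $r$. Also $\theta(zq,r)\ge z\,\theta(q,r)$ for scalars $z\ge1$.
3. We have $\sum\pi_{q,r}/(\gamma_q+d)\le2$. In particular, $q\le2d(\gamma_q+d)$ at every action.

**Concentrability.** Let $C^{\pi^*}=\max_{s,a}\pi^*(a|s)/\pi^{\mathsf{ref}}(a|s)$. This equals $\beta$ divided by the smallest margin over contexts. Throughout, $A\ge3$ and $C^{\pi^*}\le C$ for some $C\in[4,\infty]$. By Lemma 2.1(2), in every context

$$\theta(q^{\mathsf{ref}},r)\ge\theta_0:=\max\{\beta/C,\ \beta-1\}=1/(\eta C_\eta).\tag{2.1}$$

### 2.1 Function Approximation

In the *finite-class* setting, the learner knows a class $\mathcal G\ni r$ of at most $N$ functions with values in $[0,1]$. We put $L=\log N$ and $\xi=L/n$. In the *tabular* setting, $r$ is arbitrary and $\xi=SA/n$. We always assume $\xi\le1$.

With $B=\min\{A,C\}$ and $H=\min\{A,C_\eta,e/\xi\}$, the three rates are

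$$\begin{aligned}
\Phi_{\mathrm{tab}}&=\min\big\{\eta C_\eta\xi,\ \ \xi^{2/3}+\sqrt{\gamma\xi}\big\},\\
\Phi_{\mathrm{reg}}&=\min\big\{\eta C_\eta\xi,\ \ \xi^{2/3}+\min\{\gamma^2,\sqrt{\gamma B\xi}\}\big\},\\
\Phi_{\mathrm{risk}}&=\xi\log H+\gamma\min\big\{\eta C\xi,\ \gamma,\ \sqrt{B\xi}\big\}.
\end{aligned}$$

## 3 Algorithms and Upper Bounds

The proofs for this section are in Appendix A.

### 3.1 Algorithm for the Tabular Setting

**Algorithm 1.** Put $\iota=\log(2SAn^2)$. Let $n_t(s,a)$ be the number of visits to $(s,a)$ before round $t$.

1. If $n_t(s,a)=0$, set $\hat r_t(s,a)=1$. Otherwise add $\sqrt{2\iota/n_t(s,a)}$ to the empirical mean and clip to $[0,1]$.
2. Play $\mu_t=\pi_{q^{\mathsf{ref}},\hat r_t}$.

This is the forward-KL version of the algorithm of Ji et al. (2026). It does not use $C$.

**Theorem 3.1.** Algorithm 1 satisfies $\mathrm{Regret}\lesssim n\,\Phi_{\mathrm{tab}}\log^2n$.

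### 3.2 Algorithm for Function Approximation

**Algorithm 2.** The input is a weight vector $q\ge q^{\mathsf{ref}}$ for each context. In round $t$:

1. Let $p_t(f)\propto\exp\big(-\frac14\sum_{i<t}(f(s_i,a_i)-R_i)^2\big)$ for $f\in\mathcal G$, and set $\hat r_t=\sum_fp_t(f)f$.
2. In each context, compute $\hat\pi_t=\pi_{q,\hat r_t}$ and its gaps $\hat d_t$.
3. In *greedy mode*, play $\mu_t=\hat\pi_t$. In *exploration mode*, play

$$\mu_t=\frac1{2Z}\cdot\frac{\hat\pi_t}{\gamma_q+\hat d_t}+\frac1{2A},\qquad Z=\sum\frac{\hat\pi_t}{\gamma_q+\hat d_t}.\tag{3.1}$$

The output is the average of $\hat\pi_1,\dots,\hat\pi_n$.

**Theorem 3.2.** With $q=q^{\mathsf{ref}}$, greedy mode satisfies

$$\mathrm{Regret}\le9\eta C^{\pi^*}\log N\quad\text{for every }n.$$

With weights tuned to $(\eta,C,A,\xi)$, greedy mode satisfies $\mathrm{Regret}\lesssim n\Phi_{\mathrm{reg}}$ and exploration mode satisfies $\mathrm{Risk}\lesssim\Phi_{\mathrm{risk}}$.

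These bounds involve neither $D^2_{\pi^*}$ nor $\min_{s,a}\pi^{\mathsf{ref}}(a|s)$.

## 4 Minimax Lower Bounds

The following theorems are proved in Appendix B. They use standard Gaussian noise and hold even if the learner knows $\rho$. The hard family may depend on the parameters and on the criterion.

**Theorem 4.1.** Let $\eta>0$, $A\ge3$, $C\in[4,\infty]$, $N\ge(3B)^4$ and $n\ge\log N$. For each inequality below, there are $\mathcal S$, $\rho$, $\pi^{\mathsf{ref}}$ and a class $\mathcal G$ of at most $N$ rewards, all with $C^{\pi^*}\le C$, on which every learner satisfies it:

$$\max_{r\in\mathcal G}\mathrm{Risk}\gtrsim\Phi_{\mathrm{risk}},\qquad\max_{r\in\mathcal G}\mathrm{Regret}\gtrsim n\,\Phi_{\mathrm{reg}}.$$

Together with Theorem 3.2, this determines both minimax rates up to universal constants.

**Theorem 4.2.** In the tabular setting, let $S\ge1$, $A\ge3$, $C\in[4,\infty]$ and $n\ge\max\{1,\eta^2\}SA$. Every learner has $\mathrm{Regret}\gtrsim n\Phi_{\mathrm{tab}}$ on some instance with $C^{\pi^*}\le C$. If $\eta\ge2$, every learner also has $\mathrm{Risk}\gtrsim\Phi_{\mathrm{tab}}$ on some such instance.

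In particular, for any fixed $\eta\ge1$, polylogarithmic regret uniformly over reference policies is impossible. This holds already with one context and three actions.

**The regime near $\eta=1$.** Without coverage, the regret is of order $L^{2/3}n^{1/3}$ throughout the window $|\eta-1|\le\xi^{1/3}/2$, whatever the number of actions. At $\eta=1$, Lemma 2.1(3) gives $\sum(\pi^*)^2/\pi^{\mathsf{ref}}\le2$ on every instance. So the maximal ratio $C^{\pi^*}$ in the regret bound cannot be replaced by the average ratio under $\pi^*$.

## 5 Technical Overview

### 5.1 Limitations of the Offline Routines

The upper bounds of Zhao et al. (2026) pass through the convex conjugate of $\psi$. That conjugate has a singularity, which they avoid by pessimism. Erol and Guo (2026) use strong convexity on the set of covered policies. This measures error under $\pi^{\mathsf{ref}}$ and costs $C^2$. We need to allow errors of either sign and to measure them under the sampling policy.

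Offline lower bounds hide information in actions that the logger rarely takes, but an interactive learner can simply query those actions. To charge for such queries, we put the remaining reference weight on an *anchor* action. Moving probability away from the anchor is then costly. At $\eta=1$, a margin $\theta$ gives a loss of about $\theta^2$ per round and information of about $\theta^3$ per round. This balance produces the exponent $1/3$.

For the dependence on $A$, the context assigns an independent random action to each hypothesis. Bessel's inequality then shows that a policy can favor only polynomially many hypotheses in $A$, however large $N$ is.

### 5.2 Key Technique

**Lemma 5.1.** Fix a context, weights $q>0$ and $r,\hat r\in[0,1]^{\mathcal A}$. Let $\theta=\theta(q,r)$, $g=r-\hat r$ and $\hat\pi=\pi_{q,\hat r}$. Let $\mu$ be the distribution (3.1) built from $\hat r$. Then

$$\ell_q(\hat\pi;r)\le\theta^{-1}\sum\hat\pi g^2,\tag{5.1}$$

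$$\ell_q(\hat\pi;r)\lesssim\Big(1+\log\min\{A,1+1/\theta\}+\frac{\gamma_q}\theta\Big)\sum\mu g^2.\tag{5.2}$$

*Proof.* Let $\pi=\pi_{q,r}=q/d$, and write $\hat d=\hat\lambda-\hat r$ for the gaps of $\hat r$. By the definition of $\ell_q$,

$$\ell_q(\hat\pi;r)+\ell_q(\pi;\hat r)=\langle g,\pi-\hat\pi\rangle.\tag{5.3}$$

At each action, put

$$y=\frac\pi{\hat\pi}=\frac{\hat d}d,\qquad z=\frac g{\hat d},\qquad\tau=q\big[z(y-1)-\psi(y)\big],\qquad\sigma=2\tau-q\,\psi(1/y).$$

By Lemma 2.1(1) and (5.3), the loss $\ell_q(\hat\pi;r)$ equals both $\sum q\psi(1/y)$ and $\sum\tau$. It therefore also equals $\sum\sigma$. Since $\psi\ge0$ and $\psi(y)+\psi(1/y)=(y-1)^2/y$,

$$\sigma\le q\big[2z(y-1)-(y-1)^2/y\big]\le qz^2y=\hat\pi g^2/d.\tag{5.4}$$

This proves (5.1).

For (5.2), put $\chi=\gamma_q/\theta$ and $\omega=\hat\pi g^2/(\gamma_q+\hat d)$. Lemma 2.1(3) gives $Z\le2$, so

$$\sum\omega\le4\sum\mu g^2,\qquad\sum g^2/A\le2\sum\mu g^2.\tag{5.5}$$

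Note that $qz^2=(1+\gamma_q/\hat d)\,\omega$ and $\sigma\le2\tau$. Every action falls into at least one of three cases.

*Case 1: $\hat d<\theta$.* By (5.4), $\sigma\le\omega(\gamma_q+\hat d)/\theta\le(1+\chi)\omega$.

*Case 2: $\hat d\ge\theta$ and $z\le1/2$.* Maximizing over $y$ and applying (F1) gives

$$\tau\le q\,\psi(1-z)\le qz^2\le(1+\chi)\omega.$$

*Case 3: $z>1/2$.* If $y\le1$, then $\tau\le0$. So assume $y>1$, and write

$$\tau=q(z-1)(y-1)+q\log y.$$

The first term is at most $qu/\theta$, where $u=(g-\hat d)_+=(r-\hat\lambda)_+$. Lemma 2.1(2) gives $u\le\gamma_q$. If $u>0$, then $g=u+\hat d$, and so

$$\frac u{g^2}\le\frac u{\hat d(u+\hat d)}\le\frac{\gamma_q}{\hat d(\gamma_q+\hat d)}.$$

Hence the first term is at most $\chi\omega$.

For the second term, use $q\le4qz^2=4(1+\gamma_q/\hat d)\omega$. If $\hat d\le\gamma_q$, then $q\log y\le q\hat d/\theta\le8\chi\omega$.

If $\hat d>\gamma_q$, then $q\le8\omega$, and we bound $y$ in two ways. First, $y<2g/d\le2/\theta$, so $q\log y\le8\omega\log(2/\theta)$. Second, Lemma 2.1(3) gives $q\le2d^2(1+\chi)$, so

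$$y^2\le\frac{4g^2}{d^2}\le8A\,(1+\chi)\,\frac{g^2}{Aq}.$$

Taking logarithms yields $q\log y\le4\omega\big(\log(8A)+\chi\big)+g^2/(2A)$.

Summing over actions and applying (5.5) proves (5.2). ∎

## 6 Conclusion, Limitations, and Future Work

We determined how far the fast rates of Zhao et al. (2026) can be improved by any method of data collection. Part of the cost of coverage belongs to the forward-KL objective itself, and its size changes sharply at $\eta=1$.

The results have four limitations:

- They hold in expectation.
- The tabular bounds leave a $\log^2n$ gap and are matched only for $n\ge\max\{1,\eta^2\}SA$.
- Theorem 4.1 concerns worst-case classes with $N\ge(3B)^4$ and uses very large context sets. Structured classes may be easier.
- We use the subgaussian noise model of Zhao et al. (2026), and our hard instances have means at or near the ends of $[0,1]$. If the observations themselves lie in $[0,1]$, the rates near $\eta=1$ may be faster.

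## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, A., Dudík, M., Kale, S., Langford, J. and Schapire, R. (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Chase, Z., Ito, S. and Mehalel, I. (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
- Erol, M. and Guo, C. (2026). The quadratic price of coverage in forward KL contextual bandits. arXiv:2612.33664.
- Foster, D., Gentile, C., Mohri, M. and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Foster, D., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
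- Ito, S. (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*.
- Ji, K., Zhao, Q., Zhao, H., Di, Q. and Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lee, J., Hong, M., Jun, K.-S., Yun, C. and Yun, S.-Y. (2026). Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116.
- Wang, Z., Hong, H. and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Wu, D., Shi, C., Yang, J. and Shen, C. (2026). $f$-divergence regularized RLHF: Two tales of sampling and unified analyses. arXiv:2605.06977.
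- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.
- Zhao, Q., Ji, K., Zhao, H. and Gu, Q. (2026). Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214.
- Zhu, Y. and Mineiro, P. (2022). Contextual bandits with smooth regret: Efficient learning in continuous action spaces. *ICML*.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1

Apply the subgaussian martingale tail bound to each pair $(s,a)$ and each visit count, and take a union bound. With probability at least $1-1/n$,

$$0\le\hat r_t-r\le2\sqrt{2\iota/\max\{n_t,1\}}\quad\text{for all }t,s,a.$$

Summing harmonic series gives

$$\mathbb E\sum_t(\hat r_t-r)^2(s_t,a_t)\le V:=c_1SA\log^2n$$

for a universal $c_1\ge1$. By (5.1) and (2.1), $\mathrm{Regret}\le\eta C_\eta V$.

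For the other bound, fix a round and a context where $h=\hat r-r\ge0$. Use the notation of Lemma 5.1 with $q=q^{\mathsf{ref}}$. Then $\hat\lambda\ge\lambda$, so $d\le\hat d+h$. By (5.3),

$$\ell_q(\hat\pi;r)\le\sum\hat\pi h\,(1-\hat d/d)\le\sum\frac{\hat\pi h^2}{\hat d+h}.$$

Let $v=\sum\hat\pi h^2$ and $\kappa>0$. Actions with $\hat d>\kappa$ contribute at most $v/\kappa$. By Lemma 2.1(3), the other actions have $\hat\pi$-mass at most $2(\gamma+\kappa)$. By Cauchy–Schwarz, they contribute at most $\sqrt{2(\gamma+\kappa)v}$.

When optimism fails, (5.3) bounds the loss by $2$. Jensen's inequality now gives

$$\mathrm{Regret}\le V/\kappa+\sqrt{2(\gamma+\kappa)nV}+2.$$

Take $\kappa=(V/n)^{1/3}$. ∎

### A.2 Proof of Theorem 3.2

The first lemma is a standard exponential-weights bound (cf. Catoni, 2004).

**Lemma A.1.** In either mode, $\mathbb E\sum_t(\hat r_t-r)^2(s_t,a_t)\le9L$.

*Proof.* Put $h_t(f)=(f-r)(s_t,a_t)$ and

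$$W_t=\sum_{f\in\mathcal G}\exp\Big(\sum_{i\le t}\big(h_i(f)\varepsilon_i/2-h_i(f)^2/4\big)\Big).$$

Then $W_0\le N$, and $W_n\ge1$ because $r\in\mathcal G$. The summands of $W_{t-1}$ are proportional to $p_t$. Given the past and $(s_t,a_t)$, the mean of $W_t/W_{t-1}$ is therefore at most

$$\sum_fp_t(f)e^{-h_t(f)^2/8}\le1-\frac19\sum_fp_t(f)h_t(f)^2\le1-\frac19(\hat r_t-r)^2(s_t,a_t).$$

Apply $\log u\le u-1$ to $W_t/W_{t-1}$, take expectations and sum over $t$. ∎

**Lemma A.2.** If $q\ge q^{\mathsf{ref}}$, then

$$\ell_{q^{\mathsf{ref}}}(\pi;r)\le2\ell_q(\pi;r)+2b,\qquad b:=\sum q^{\mathsf{ref}}\psi(q/q^{\mathsf{ref}})\le|q|-\beta.$$

*Proof.* Let $x=\pi/\pi_{q,r}$ and $z=q/q^{\mathsf{ref}}\ge1$. Apply Lemma 2.1(1) to $q^{\mathsf{ref}}$, with $\lambda'$ equal to the root for $(q,r)$. This gives $\ell_{q^{\mathsf{ref}}}(\pi;r)\le\sum q^{\mathsf{ref}}\psi(xz)$. Now

$$\psi(xz)=z\psi(x)+\psi(z)+(z-1)\log x.$$

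The last term is nonpositive if $x\le1$. Otherwise (F1) and (F3) bound it by $2\sqrt{z\psi(z)\psi(x)}\le z\psi(x)+\psi(z)$. The bound on $b$ follows from $\psi(z)\le z-1$. ∎

The first claim of Theorem 3.2 follows from (5.1) and Lemma A.1.

For the other claims, let $\theta$ be a lower bound on $\theta(q,r)$ over all contexts, and let $b$ bound the term in Lemma A.2 over all contexts. Lemmas 5.1, A.1 and A.2 give, in the respective modes,

$$\frac{\mathrm{Regret}}n\lesssim\frac\xi\theta+b,\qquad\mathrm{Risk}\lesssim\xi\Big(1+\log\min\{A,1+1/\theta\}+\frac{\gamma_q}\theta\Big)+b.$$

We use four choices of weights, with a parameter $\kappa>0$. Each has $\gamma_q\le\gamma$ and margin at least $\theta_0$. The margin bounds below follow from Lemma 2.1(2) and (3).

| | $q$ | Margin | $b$ |
|---|---|---|---|
| W0 | $q^{\mathsf{ref}}$ | $\theta\ge\theta_0$ | $0$ |
| W1 | $\max\{\beta,1+\kappa\}\,\pi^{\mathsf{ref}}$ | $\theta\ge\kappa$, and $\gamma_q=0$ | $2(\gamma+\kappa)^2$ |
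| W2 | $q^{\mathsf{ref}}+\kappa\mathbf 1$ | $1/\theta\le4\gamma/\kappa+2/\sqrt\kappa$ | $A\kappa$ |
| W3 | $(\beta+\kappa)\pi^{\mathsf{ref}}$ | $\theta\ge\kappa/C$ | $\kappa$ |

To verify $b$ for W1, note that $|q|-\beta\le\gamma+\kappa$. If $\beta\ge1/2$, then (F1) gives $b\le(\gamma+\kappa)^2/(2\beta)$. If $\beta<1/2$, then $b\le\gamma+\kappa$ and $\gamma>1/2$.

**Regret.** W0 gives $\mathrm{Regret}/n\lesssim\eta C_\eta\xi$. W1 with $\kappa=\xi^{1/3}$ gives $\xi^{2/3}+\gamma^2$. It remains to obtain $\sqrt{\gamma B\xi}$ when this is below $\gamma^2$, that is, when $B\xi<\gamma^3$.

- If $B=A$, use W2 with $\kappa=\sqrt{\gamma\xi/A}$. Then $\kappa\le\gamma^2$, so $1/\theta\le6\gamma/\kappa$.
- If $B=C$ and $\eta\ge2$, use W3 with $\kappa=\sqrt{C\xi}$, and note that $\gamma\ge1/2$.
- If $B=C$ and $\eta<2$, W0 suffices because $C\xi\le\sqrt{\gamma C\xi}$.

**Risk.** First let $\eta\le1/2$. Then $H=C_\eta=1/(1-\eta)$, so $\log H\ge\eta$. With W0, all gaps lie in $[\beta-1,\beta+1]$, so (3.1) gives $\mu_t\ge\hat\pi_t/6$. By (5.1) and Lemma A.1, $\mathrm{Risk}\lesssim\eta\xi$, as required.

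Next let $\eta\ge2$. The logarithm in the risk bound is at most $1/\theta$, so $\mathrm{Risk}\lesssim\xi+\xi/\theta+b$. The weights used for regret then give

$$\mathrm{Risk}\lesssim\xi+\Phi_{\mathrm{reg}}\lesssim\min\{\eta C\xi,1,\sqrt{B\xi}\}\lesssim\Phi_{\mathrm{risk}}.$$

Finally let $1/2<\eta<2$, so that $H\ge2$ and $1/\theta\le2C_\eta$. W1 with $\kappa=\sqrt\xi$ gives $\mathrm{Risk}\lesssim\xi\log H+\gamma^2$. This suffices unless $\min\{\eta C\xi,\sqrt{B\xi}\}<\gamma$.

In that remaining case $\eta>1$ and $B\xi<1$, so $H=B$. W0 gives $\mathrm{Risk}\lesssim\xi\log H+\gamma\eta C\xi$.

- If $B=C$, this suffices because $C\xi\le\sqrt{C\xi}$.
- If $B=A$, we can also use W2 with $\kappa=\gamma\sqrt{\xi/A}$. Since $\gamma/\theta\le5\gamma^2/\kappa+1$, it gives $\mathrm{Risk}\lesssim\xi\log H+\gamma\sqrt{A\xi}$. ∎

## B Missing Proofs in Section 4

We specify reference policies through their weights $q^{\mathsf{ref}}$, which must sum to $\beta$.

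It suffices to use *at most* $A$ actions. Splitting an action into identical copies that share its weight changes neither the gaps nor $C^{\pi^*}$. Merging the copies does not increase the loss, by Lemma 2.1(1) and the convexity of $\psi$. So a learner for the split instance yields one for the original instance that is at least as good.

### B.1 Paired Actions

**Lemma B.1.** Let $S,k\ge1$ and $K=Sk$. Suppose $m\in(0,1)$ and $\theta>0$ satisfy

$$\theta\ge\beta/C,\qquad m\min\{\theta,1\}\le\beta-\theta\le1-m.\tag{B.1}$$

For each bound below, there is a family of $2^K$ rewards on $S$ contexts and $2k+1$ actions, all with $C^{\pi^*}\le C$, on which every learner has worst-case

$$\mathrm{Risk}\gtrsim\frac m\theta\min\Big\{\theta^2,1,\frac Kn\Big\},\qquad\frac{\mathrm{Regret}}n\gtrsim\frac m\theta\min\Big\{\theta^2,1,\frac K{mn}\Big\}.$$

*Proof.* Let $M=n$ for risk and $M=4mn$ for regret. Put $\Delta^2=\min\{\theta^2,1,K/M\}$.

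*Construction.* Contexts are uniform. Each has an anchor and $k$ pairs of actions. Every paired action has weight $q_1$, defined by

$$kq_1\Big(\frac1\theta+\frac1{\theta+\Delta}\Big)=m.$$

Thus $m\theta\le2kq_1\le m(\theta+\Delta)$. The anchor has weight $q_0=\beta-2kq_1$. Put $d_0=q_0/(1-m)$. Then

$$(1-m)(d_0-\theta)=\beta-\theta-(2kq_1-m\theta)\in[0,1-m]$$

by (B.1). So $d_0\in[\theta,\theta+1]$, and in particular $q_0>0$.

Give the anchor the reward $1+\theta-d_0\in[0,1]$. A sign vector $v\in\{\pm1\}^K$ selects the action of each pair that has reward $1$. The other action has reward $1-\Delta$. The normalizing equation holds with $\lambda=1+\theta$. Hence $C^{\pi^*}=\beta/\theta\le C$, and $\pi^*$ puts mass $m$ on the paired actions.

*Testing.* Let $\ell_i(\pi;v)$ be the contribution of pair $i\in[K]$ to $\mathrm{SubOpt}$ in the formula of Lemma 2.1(1). For $u>0$ and $z=\Delta/\theta\le1$, minimizing over $u$ gives

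$$\psi(u)+\psi(u(1+z))\ge\log\frac{(2+z)^2}{4(1+z)}\ge\frac{z^2}9.$$

So if $v'$ differs from $v$ only at $i$, every policy satisfies

$$\ell_i(\pi;v)+\ell_i(\pi;v')\ge\frac{2q_1z^2}{9S}\ge\frac{m\Delta^2}{9K\theta}.$$

Let $T_i$ be the number of samples from pair $i$. By (I1) and (I2),

$$\mathbb E_v\ell_i(\pi^{\mathrm{out}};v)+\mathbb E_{v'}\ell_i(\pi^{\mathrm{out}};v')\ge\frac{m\Delta^2}{18K\theta}\exp\Big(-\frac{\Delta^2}2\mathbb E_vT_i\Big).$$

Suppose that $\sum_i\mathbb E_vT_i\le M$ for all $v$. Sum over $i$, average over $v$, and apply Jensen's inequality. This gives

$$\max_v\mathrm{Risk}\ge\frac{m\Delta^2}{36\theta}\,e^{-1/2}.\tag{B.2}$$

The supposition always holds for $M=n$, which proves the risk bound.

*Regret.* If some $v$ has $\mathrm{Regret}\ge m\theta n$, we are done. Otherwise, (F2) gives at every paired action

$$\mu_t\le2\pi^*+\frac{2q_1}\theta\,\psi(\mu_t/\pi^*).$$

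Hence $\sum_i\mathbb E_vT_i\le2mn+2\,\mathrm{Regret}/\theta\le4mn$ for every $v$. Apply (B.2) to the average of the $\mu_t$. ∎

**Corollary B.2.** In either the finite-class setting of Theorem 4.1 or the tabular setting, every learner has worst-case

$$\mathrm{Risk}\gtrsim\eta\xi\qquad(\eta\le2),\tag{B.3}$$

$$\mathrm{Risk}\gtrsim\gamma\min\{\eta C\xi,\sqrt\xi,\beta\}\qquad(\eta>1),\tag{B.4}$$

$$\mathrm{Regret}/n\gtrsim\min\{\eta C_\eta\xi,\ \xi^{2/3}+\sqrt{\gamma\xi},\ \beta\}\qquad(\eta>0).\tag{B.5}$$

*Proof.* For finite classes, take $k=1$ and $S=\lfloor L\rfloor$, so that $2^K\le N$. In the tabular setting, take $k=\lfloor(A-1)/2\rfloor$. In both cases $K/n\in[\xi/4,\xi]$.

If $\beta\ge1/2$, the choice $m=1/4$, $\theta=\beta-1/4$ satisfies (B.1) and gives (B.3). It also gives (B.5) when $\beta\ge5/4$, since then $C_\eta\le5$.

Now let $\beta<5/4$. For $u>0$, set

$$\theta=\max\big\{\beta/C,\ 2(\beta-1),\ \min\{u,\beta/4\}\big\},\qquad m=(\gamma+\theta)/2.$$

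Then $\theta\le2\beta/5<1/2$, so $m<1$ and $m\theta\le\beta-\theta$. Moreover, $1-\beta+\theta$ equals $2m$ if $\beta\le1$, and is at least $\theta/2=m$ if $\beta>1$. So (B.1) holds. Since $\gamma+\beta/4\ge1/4$, we also have

$$\min\{u,\beta/4\}\le\theta\le\max\{2\theta_0,u\},\qquad m\theta\ge\min\{(\gamma+u)u/2,\ \beta/32\}.$$

Lemma B.1 gives $\mathrm{Risk}\gtrsim\gamma\min\{\theta,\xi/\theta\}$. Taking $u=\sqrt\xi$ proves (B.4).

Lemma B.1 also gives $\mathrm{Regret}/n\gtrsim\min\{m\theta,\xi/\theta\}$. Choose $u$ with $(\gamma+u)u^2=\xi$. The bound is then at least a constant times $\min\{\xi/\theta_0,\xi/u,\beta\}$. Since $\xi/u\ge\max\{\xi^{2/3},\sqrt{\gamma\xi}\}$, this proves (B.5). ∎

*Proof of Theorem 4.2.* The assumption on $n$ gives $\beta\ge\sqrt\xi\ge(\xi^{2/3}+\sqrt{\gamma\xi})/2$. Apply (B.5) and (B.4). ∎

### B.2 An Identification Bound

Let $k\ge2$, $N\ge(3k)^4$, $\alpha\in(0,1]$ and $[k]\subseteq\mathcal A$. With probability $\alpha$, the context is a uniform $x\in[k]^N$. Otherwise it is a dummy context. Given a base reward $r_0$, define

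$$r_j(x,a)=r_0(x,a)+\Delta\,\mathbf 1\{a=x_j\},\qquad j\in[N],$$

with $r_j=r_0$ at the dummy context. For a policy, or a sum of policies, $f$, put

$$G_j(f)=\mathbb E_xf(x_j|x),\qquad Y(f)=\big(\mathbb E_xf([k]\,|\,x)^2\big)^{1/2},$$

where $x$ is uniform on $[k]^N$.

**Lemma B.3.** Let $M>0$.

1. If $Y(f)\le M$ and $c>0$, at most $k^2/c^2$ indices $j$ have $G_j(f)\ge(1+c)M/k$.
2. Suppose a learner, which may stop early, always satisfies $\sum_tY(\mu_t)\le M$ and outputs a list of at most $8k^2$ indices. If $\alpha M\Delta^2\le kL/10$, then for some $j$ the list contains $j$ with probability at most $1/2$ under $r_j$.

*Proof.* (1) The functions $\phi_j(x)=e_{x_j}-\mathbf 1/k$ are independent and centered. They are therefore orthogonal in $L^2([k]^N;\mathbb R^k)$, and their norms are at most $1$. The restriction of $f$ to the actions $[k]$ has norm at most $M$, and $\langle f,\phi_j\rangle\ge G_j(f)-M/k$. Bessel's inequality gives $\sum_j\langle f,\phi_j\rangle^2\le M^2$, which proves the claim.

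(2) Let $E_j$ be the event that $j$ is listed or that $\sum_tG_j(\mu_t)>2M/k$. By Minkowski's inequality, $Y(\sum_t\mu_t)\le M$. By part (1), every trajectory therefore belongs to at most $9k^2$ of the events $E_j$.

Let $P_j$ be the law of the trajectory under $r_j$, for $j=0,\dots,N$. Define a hybrid law $Q_j$ as follows. The reward in round $t$ has mean $r_j$ if $\sum_{i\le t}G_j(\mu_i)\le2M/k$, and mean $r_0$ otherwise. This condition is determined before the context of round $t$ is drawn.

The laws $Q_j$ and $P_j$ agree outside $E_j$, so $Q_j(E_j)=P_j(E_j)$. Round $t$ samples the action $x_j$ with conditional probability $\alpha G_j(\mu_t)$. Hence (I1) gives

$$\mathsf{KL}(Q_j\|P_0)\le\frac{\Delta^2}2\cdot\alpha\cdot\frac{2M}k\le\frac L{10}.$$

Apply (I3) to the joint law of a uniform index and the trajectory. With $\bar p=N^{-1}\sum_jP_j(E_j)$, we obtain

$$\bar p\,\log\frac N{9k^2}\le\frac L{10}+\log2.$$

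Since $N\ge(3k)^4>2^{10}$, the logarithm on the left is at least $L/2$, and $\log2\le L/10$. So $\bar p\le2/5$. ∎

### B.3 The Regime $\eta>1$

To treat both criteria together, let $\zeta=\xi$ for risk and $\zeta=\xi/\gamma$ for regret. Let $\mathrm{Err}$ denote $\mathrm{Risk}$ or $\mathrm{Regret}/n$, respectively.

**Lemma B.4.** Let $\eta>1$, $2\le k\le\min\{A-1,C/2\}$ and $N\ge(3k)^4$. Suppose $\Delta>0$ satisfies

$$800k\beta/C\le\Delta\le\gamma,\qquad\Delta^2\le k\zeta/22.$$

Then there is a class of $N$ rewards, all with $C^{\pi^*}\le C$, on which every learner has worst-case $\mathrm{Err}\ge\gamma\Delta/800$.

*Proof.* Put $\delta=\gamma\Delta/400$. Use the family of Section B.2 with $\alpha=1$ and one further action, the anchor. Let $r_0$ equal $0$ at the anchor and $1-\Delta$ on $[k]$. Each action in $[k]$ has weight $q_1=\min\{\delta,\gamma\beta\}/k$, and the anchor has weight $q_0=\beta-kq_1>0$. The assumptions give $q_1\ge2\gamma\beta/C$.

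*Coverage.* The margin $\theta$ and the mass $m=\pi^*([k]|x)$ do not depend on $j$ or $x$. Since $1-m=q_0/(1+\theta)\le\beta$, we have $m\ge\gamma$.

The actions with reward $1-\Delta$ have total mass at most $kq_1/\Delta\le\gamma/400$. So the best action has mass $q_1/\theta\ge\gamma/2$, which gives $\theta\le\Delta/400$. It follows that

$$m\le1-q_0+\theta=\gamma+kq_1+\theta\le2\gamma,\qquad C^{\pi^*}=\frac\beta\theta\le\frac{\beta m}{q_1}\le C.$$

*Loss.* For a policy $\pi$, write $p(x)=\pi([k]|x)$. In Lemma 2.1(1), apply (F2) to the actions with reward $1-\Delta$. Apply (F1) to the anchor, using $q_0\ge1-m$. Under $r_j$ this gives

$$\mathrm{SubOpt}_j(\pi)+\delta\ \ge\ \frac\Delta2\big(\mathbb E_xp-G_j(\pi)\big)+\frac12\,\mathbb E_x(p-m)^2.\tag{B.6}$$

Both terms on the right are nonnegative.

Define the list $\mathcal L(\pi)=\{j:\mathrm{SubOpt}_j(\pi)\le\delta\}$. If $j\in\mathcal L(\pi)$, then (B.6) and $\Delta\le\gamma\le m$ give

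$$\mathbb E_x(p-m)^2\le m^2/100,\qquad\mathbb E_xp-G_j(\pi)\le m/100.$$

So $Y(\pi)\le1.1m$ and $G_j(\pi)\ge0.89m\ge1.6\cdot1.1m/k$. By Lemma B.3(1), $|\mathcal L(\pi)|\le3k^2$.

*Risk.* Apply Lemma B.3(2) with $M=n$ to the list $\mathcal L(\pi^{\mathrm{out}})$. For some $j$, the suboptimality exceeds $\delta$ with probability at least $1/2$.

*Regret.* Put $M=2.2\gamma n$, so that $M\Delta^2\le kL/10$. Run the learner, but stop with an empty list just before $\sum_tY(\mu_t)$ would exceed $M$. If the run finishes, output the list of the average policy.

Consider a trajectory of the original learner with $\sum_t\mathrm{SubOpt}_j(\mu_t)\le n\delta$. Summing (B.6) gives

$$\sum_t\mathbb E_x\big(\mu_t([k]|x)-m\big)^2\le nm^2/100.$$

By the triangle and Cauchy–Schwarz inequalities, $\sum_tY(\mu_t)\le1.1mn\le M$. So the run finishes, and by convexity its list contains $j$. By Lemma B.3(2), for some $j$ such trajectories have probability at most $1/2$. Hence $\mathrm{Regret}\ge n\delta/2$. ∎

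### B.4 The Logarithmic Term

**Lemma B.5.** In the setting of Theorem 4.1, let $\eta\le2$ and $H\ge10^4$. Then every learner has worst-case $\mathrm{Risk}\gtrsim\xi\log H$.

*Proof.* Let $w=\lfloor\sqrt{H/2}\rfloor$ and $k=2w^2$, so that $2w\le k\le H\le B$. Use the family of Section B.2 on the actions $[k]$, with a uniform reference policy and

$$r_0=0,\qquad\alpha=\frac{k\xi}{10}<1,\qquad\Delta=\beta\Big(\frac{k-1}{k-w}-\frac1w\Big).$$

We have $0<\Delta\le\beta\big(1-\frac1{2w}\big)\le1$. The last step uses $2w\le C_\eta\le1/(1-\eta)_+$.

The gaps $\beta/w$ at $x_j$ and $\beta(k-1)/(k-w)$ elsewhere differ by $\Delta$ and satisfy the normalizing equation. Hence $\pi^*(x_j|x)=w/k$ and $C^{\pi^*}=w\le C$.

Keep only the action $x_j$ in Lemma 2.1(1), and apply Jensen's inequality:

$$\mathrm{SubOpt}_j(\pi)\ge\frac{\alpha\beta}k\,\psi\Big(\frac{kG_j(\pi)}w\Big).$$

By Lemma B.3(1), the list $\{j:G_j(\pi^{\mathrm{out}})\ge2/k\}$ has at most $k^2$ members. By Lemma B.3(2) with $M=n$, for some $j$ the list misses $j$ with probability at least $1/2$ under $r_j$. On that event,

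$$\mathrm{SubOpt}_j(\pi^{\mathrm{out}})\ge\frac{\beta\xi}{10}\Big(\log\frac w2-1\Big)\gtrsim\xi\log H.\qquad∎$$

### B.5 Proof of Theorem 4.1

The rate $\Phi_{\mathrm{reg}}$ is at most

$$\min\{\eta C_\eta\xi,\xi^{2/3}\}+\min\{\eta C_\eta\xi,\gamma^2,\sqrt{\gamma B\xi}\},$$

and $\Phi_{\mathrm{risk}}$ is also a sum of two terms. It suffices to prove a lower bound for each term separately.

**The second terms.** These vanish unless $\eta>1$. In that case both equal $\gamma U$, where

$$U=\min\{\eta C\zeta,\ \gamma,\ \sqrt{B\zeta}\}.$$

Put $c=10^{-5}$, $\Delta=cU$ and $k=\max\{2,\lceil22\Delta^2/\zeta\rceil\}$. Then $\Delta\le\gamma$ and $\Delta^2\le k\zeta/22$.

- If $k>2$, then $k\le44\Delta^2/\zeta\le\min\{44c^2B,\ 44c\,\eta C\Delta\}$. So $k\le B/2$ and $800k\beta/C\le\Delta$, and Lemma B.4 applies.
- If $k=2$ and $\Delta\ge1600\beta/C$, Lemma B.4 applies again, since $A\ge3$ and $C\ge4$.
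- If $k=2$ and $\Delta<1600\beta/C$, then $U\lesssim\min\{\eta C\zeta,\sqrt\zeta,\beta\}$. Use (B.4) for risk and (B.5) for regret.

In each case, $\mathrm{Err}\gtrsim\gamma U$.

**The first terms.** If $\eta>2$, both first terms are $\lesssim\min\{\eta C\xi,\sqrt\xi\}\lesssim\gamma U$, so they are already covered.

Now let $\eta\le2$. For regret, use (B.5) and $\beta\ge1/2$. For risk, use Lemma B.5 if $H\ge10^4$. If $H<10^4$, then $\log H\lesssim\eta$: this is clear for $\eta\ge1/2$, and otherwise $\log H\le\log\frac1{1-\eta}\le2\eta$. So (B.3) completes the proof. ∎

## C Other Missing Proofs

*Proof of Lemma 2.1.* (1) For $d'=\lambda'-r$ and any policy $\pi$, expanding $\psi$ gives

$$F_q(\pi;r)+\sum q\,\psi(\pi d'/q)=\lambda'-|q|+\sum q\log(q/d').$$

The right side does not depend on $\pi$. Compare the identities for $\pi$ and $\pi_{q,r}$. The $\psi$-sum for $\pi_{q,r}$ is nonnegative, and it vanishes when $\lambda'=\lambda$.

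(2) We have $|q|=\sum\pi_{q,r}\,d=\lambda-\langle r,\pi_{q,r}\rangle$. This gives $|q|\le\lambda\le|q|+1$ and $\theta\ge|q|-1$. Monotonicity holds because $\sum q/(\lambda-r)$ increases in $q$ and $r$ and decreases in $\lambda$. For $z\ge1$,

$$\sum\frac{zq}{z\theta+\max r-r}\ge\sum\frac q{\theta+\max r-r}=1,$$

so $\theta(zq,r)\ge z\theta$.

(3) Under $\pi_{q,r}$, the gap $d$ lies in $[\theta,\theta+1]$ and has mean $|q|$. Put $m=\theta+1-|q|\in[0,1]$, and note that $m\le\gamma_q+\theta$. The convex function $1/(\gamma_q+\cdot)$ lies below its chord, so

$$\sum\frac{\pi_{q,r}}{\gamma_q+d}\le\frac m{\gamma_q+\theta}+\frac{1-m}{\gamma_q+\theta+1}\le2.\qquad∎$$

## D Technical Tools

We use three elementary facts about $\psi$.

- **(F1)** $\frac{(u-1)^2}{2\max\{1,u\}}\le\psi(u)\le\frac{(u-1)^2}{2\min\{1,u\}}$, because $\psi(u)=\int_1^u\frac{t-1}t\,dt$.
- **(F2)** $\psi(u)\ge u/2-1$, because $\log u\le u/2$.
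- **(F3)** $\psi(u)\ge(\log u)^2/2$ for $u\ge1$, because $e^t\ge1+t+t^2/2$ for $t\ge0$.

We also use three standard information inequalities (see Lattimore and Szepesvári, 2020, Chapters 14–15).

- **(I1) Chain rule.** Let $P$ and $Q$ be trajectory laws for the same learner and context distribution, with standard Gaussian noise. If their conditional mean rewards in round $t$ differ by $h_t$, then $\mathsf{KL}(P\|Q)=\frac12\mathbb E_P\sum_th_t^2$.
- **(I2) Bretagnolle–Huber inequality.** $\int\min\{dP,dQ\}\ge\frac12e^{-\mathsf{KL}(P\|Q)}$.
- **(I3) Data processing.** For every event $E$, $P(E)\log(1/Q(E))\le\mathsf{KL}(P\|Q)+\log2$.
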